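# Weakly Convex Networks Are Efficient Universal Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function minus $\sigma\|x\|^2$ is a universal model, and $\sigma$ certifies how badly convexity can fail. We take the convex part to be a deep network of maxima and nonnegative sums, and prove that the model is then universal with only quasi-polynomial overhead. If a Boolean circuit evaluates a 1-Lipschitz function on $[0,1]^d$ to accuracy $\epsilon$, then a network of quasi-polynomially related size approximates it uniformly to $O(\epsilon)$, with $\sigma=O(d^3\epsilon^{-1}\log(1/\epsilon))$. In fixed dimension, for functions with a Lipschitz gradient, any fixed $\sigma$ strictly above the true modulus suffices. This excess cannot be removed. For an explicit convex function with a Lipschitz gradient, every fixed $\sigma>0$ allows uniform accuracy $\epsilon$ at size $\epsilon^{-o(1)}$, whereas $\sigma=0$ forces size $\epsilon^{-\Omega(\sqrt d)}$. Finally, least squares with a penalty on $\sigma$ attains the minimax rate, up to a factor $n^{o(1)}$, for compositions of functions of few variables with smoothness at least two. The fitted $\sigma$ is consistent when the design has full support. This estimator solves a nonconvex program, whose computation we do not address.

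## 1 Introduction

A function of many variables can be learned from a modest sample only if something is known about it in advance. Sometimes the knowledge is structural: the function is assembled from a few simple parts. Deep networks exploit such structure, and their convergence exponents can be free of the ambient dimension [Schmidt-Hieber, 2020]. Sometimes the knowledge concerns shape, as in convex regression [Seijo & Sen, 2011; Balázs et al., 2015]. A convex estimate is easy to minimize, but convexity alone leaves the curse of dimensionality in place [Kur et al., 2024].

Input convex networks [Amos et al., 2017] try to use both kinds of knowledge. With maximum gates they approximate squares and other monomials at logarithmic size [Hundrieser et al., 2026]. However, some convex functions that are computable in polynomial time require convex networks of size exponential in a power of the dimension [Hertrich & Loho, 2024].

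Sun & Yu [2019] proposed a relaxation of convexity: fit a convex function minus $\sigma\|x\|^2$ and penalize $\sigma$. They showed that this class is universal, and on that basis compared it with deep networks. Their theorem is qualitative, and their convex part is a maximum of affine functions, which generally needs $\epsilon^{-d/2}$ pieces for uniform accuracy $\epsilon$. Park & Kim [2026] use a convex network instead, but their size bounds come from the same max-affine construction.

In this work we ask whether the comparison with deep networks survives when size is counted. *We show that it does, up to a quasi-polynomial overhead, and that weak convexity succeeds here where exact convexity fails.* To our knowledge this is the first general simulation of unconstrained computation by models with a controlled modulus of convexity.

In §2 we give an example, and in §3 we define the models. In §4 we prove efficient universality, first for Lipschitz functions with a modulus polynomial in $d$ and $1/\epsilon$, and then for smooth functions in fixed dimension with a modulus arbitrarily close to the true one. In §5 we derive rates for least squares. In §6 we show that the excess modulus is necessary for uniform approximation, and we conclude in §7. All proofs are in the appendix.

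## 2 Motivating Example

Fix $m\ge1$ and let $d=(4m+1)(4m+2)/2$. Identify $x\in[0,1]^d$ with the symmetric matrix $X$ of order $4m+1$ whose upper triangular entries are $2x_i-1$. Let $X_+$ be its positive part, and consider

$$F(x)=\|X_+\|_F^2, \tag{1}$$

the sum of the squared positive eigenvalues.

This function is convex and has a Lipschitz gradient. It can be evaluated to $k$ bits in time polynomial in $k$, by isolating the roots of the characteristic polynomial. Nevertheless, every convex network that approximates $F$ uniformly within $\epsilon$ has at least $c\,\epsilon^{-m/128}$ gates, whatever its depth and weights (Theorem 4).

Now subtract $\sigma\|x\|^2$ from the output, with $\sigma>0$ fixed and as small as we like. The required size drops to $\exp(O((\log\log\frac1\epsilon)^2))$ (Theorem 2). Relaxing convexity therefore helps even when the target is convex and the data have no outliers.

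## 3 Weakly Convex Networks

Let $\mathbb X=[0,1]^d$ and $q(x)=\|x\|^2$. For functions, $\|\cdot\|_\infty$ denotes the uniform norm on $\mathbb X$. The *modulus* of $f$ is

$$\sigma(f)=\inf\{\sigma\ge0: f+\sigma q\text{ is convex on }\mathbb X\}.$$

Sun & Yu [2019] use the opposite sign.

A *convex network* is a finite sequence of gates, the last of which is the output. Each gate is one of the following:

- an affine function of $x$;
- $\alpha u+\beta v$, where $u,v$ are earlier gates and $\alpha,\beta\ge0$;
- $\max\{u,v\}$, where $u,v$ are earlier gates.

Its *size* is the number of gates, and its *weights* are all the coefficients that appear. Up to bookkeeping, these are the maxout networks of Hertrich & Loho [2024] and Hundrieser et al. [2026]. A *weakly convex network* is a function $g-\sigma q$ with $g$ a convex network and $\sigma\ge0$. Its modulus is at most $\sigma$, whatever the weights.

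We compare these models with unconstrained computation. For $S\ge2$ and $T\ge4$, an *$(S,T)$-circuit* is a Boolean circuit with at most $S$ nodes, inputs included, in which each gate is an arbitrary function of at most $\log_2T$ earlier nodes. Thus $T=4$ gives ordinary circuits, and larger $T$ allows lookup tables. The circuit *computes $f$ within $\eta$* if, for every $x\in[0,1)^d$, it maps a fixed number of leading binary digits of each coordinate to a fixed-point number within $\eta$ of $f(x)$.

We write $\operatorname{qp}(s)$ for a bound of the form $\exp(C\log^2s)$. We call $f$ *smooth* if $|f|\le1$, $\|\nabla f\|\le1$ and $\nabla f$ is 1-Lipschitz on $\mathbb X$. Every function with a Lipschitz gradient is a multiple of a smooth one.

## 4 Efficient Universal Approximator

Our first result holds in every dimension, with absolute constants.

**Theorem 1.** *Let $f:\mathbb X\to[-1,1]$ be 1-Lipschitz for the $\ell_\infty$ norm. Let $0<\epsilon\le1/2$ and $k=\lceil\log_2(1/\epsilon)\rceil$. If an $(S,T)$-circuit computes $f$ within $\epsilon$, then there are a convex network $g$ of size at most $T\operatorname{qp}(S+dk)$ and a number $\sigma\le Cd^3k/\epsilon$ such that*
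$$\|g-\sigma q-f\|_\infty\le5\epsilon .$$

A ReLU network with $N$ weights of $b$ bits can be evaluated by a circuit of size polynomial in $N$, $b$ and $k$. So Theorem 1 applies to every such network that computes a Lipschitz function, after rescaling. The modulus depends only on the true Lipschitz constant, not on the depth or the weights of the original network. Splitting a network into a difference of two convex networks gives no such guarantee, since the subtracted network has kinks.

For smooth functions in fixed dimension, the certificate can be almost exact.

**Theorem 2.** *Let $f$ be smooth, let $\epsilon,\delta\in(0,1/2]$, and let $k=\lceil\log_2(1/(\epsilon\delta))\rceil$. If an $(S,T)$-circuit computes $f$ within $c\,\epsilon\delta/k^2$, then there is a convex network $g$ of size at most $\delta^{-d}\,T\operatorname{qp}(S+k)$ such that*
$$\|g-(\sigma(f)+\delta)q-f\|_\infty\le\epsilon .$$
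*Its depth is at most $(S+k)^C$, and its weights are at most $2^{Ck}$ in absolute value. All constants, including the one in $\operatorname{qp}$, depend only on $d$.*

Any larger modulus is obtained by adding a small network for a multiple of $q$ (Lemma 5).

Both proofs rest on two observations. First, a multiple of $q$ lets a convex network read the binary digits of its input. Second, maxima and averages evaluate a game between a prover and chance, and neither operation increases the multiple of $q$ in use. The network can therefore *verify* the circuit by an interactive proof. A gate-by-gate simulation could instead double the modulus at every layer.

We use the sum-check protocol of Lund et al. [1992]. That polynomial-time computations have public-coin verifiers with about $\log^2$ memory is due to Fortnow & Lund [1993]. The quadratic plays a role similar to the scoring rule in rational proofs [Azar & Micali, 2012]. For relations between circuits and unconstrained networks, see Jacot [2025].

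## 5 Estimating with Weakly Convex Networks

We say that $f$ has *exponent* $\tau\ge0$, with constant $A$, if for every $\eta\le1/4$ it is computed within $\eta$ by an $(S,T)$-circuit with
$$S\le A\log^A(1/\eta),\qquad T\le A\eta^{-\tau}.$$
Polynomials and the function (1) have exponent $0$.

A function of $t$ variables with Hölder smoothness $\beta\ge2$ on a box has exponent $t/\beta$: store its Taylor coefficients on a grid of mesh $\eta^{1/\beta}$ in lookup tables. Errors propagate linearly through Lipschitz maps. Hence a fixed composition of polynomials and such functions also has exponent $t/\beta$, whatever $d$ is, and it has a Lipschitz gradient.

Let $(X_i,Y_i)$, $i\le n$, be independent, with $X_i$ drawn from any law $P$ on $\mathbb X$. Let $Y_i=f(X_i)+\xi_i$, where $\xi_i$ is standard normal and independent of $X_i$. Put $\Gamma_n=\exp(\sqrt{\log n})=n^{o(1)}$. Let $\mathcal H_n$ consist of the pairs $(g,\sigma)$ such that

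- $g$ is a convex network of size at most $n^{\tau/(2+\tau)}\Gamma_n$ and depth at most $\Gamma_n$, with weights bounded by $e^{\Gamma_n}$;
- $0\le\sigma\le1$ and $\|g-\sigma q\|_\infty\le2$.

We use the objective of Sun & Yu [2019], with $\lambda_n=n^{-2/(2+\tau)}\Gamma_n^4$:

$$(\hat g,\hat\sigma)\in\arg\min_{(g,\sigma)\in\mathcal H_n}\ \frac1n\sum_{i=1}^n\big(g(X_i)-\sigma q(X_i)-Y_i\big)^2+\lambda_n\sigma^2 . \tag{2}$$

**Theorem 3.** *Let $f$ be smooth with exponent $\tau$ and constant $A$, and let $\hat f=\hat g-\hat\sigma q$. For $n\ge n_0(d,\tau,A)$, with probability at least $1-1/n$,*
$$\|\hat f-f\|_{L^2(P)}^2\le\lambda_n=n^{-2/(2+\tau)+o(1)},\qquad \hat\sigma\le\sigma(f)+\frac2{\log n}.$$
*If $P$ has full support in $\mathbb X$, then $\hat\sigma\to\sigma(f)$ in probability.*

For the compositions above, the rate is $n^{-2\beta/(2\beta+t)+o(1)}$, the exponent known for unconstrained deep networks [Schmidt-Hieber, 2020]. For $t\le d$ and uniform $P$, it is optimal even among convex targets. Indeed, adding a known multiple of $q$ makes every member of a Hölder ball in $t$ coordinates convex, and the lower bound of Stone [1982] then applies.

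The max-affine guarantee in Sun & Yu [2019] is $n^{-2/d}\log n$ for $d>4$. It assumes no such structure, but it does not improve when the structure is present. The estimator (2) needs to know $\tau$, but not $\sigma(f)$ or the form of the composition.

## 6 Why Weak Convexity?

### 6.1 The cost of exact convexity

A *generalized convex network* may also use gates $\phi(u,v)$, where $\phi:\mathbb R^2\to\mathbb R$ is convex and is nondecreasing in each argument that is not an affine gate. This covers softplus, log-sum-exp, squares of affine functions and learned convex activations.

**Theorem 4.** *Let $m$, $d$ and $F$ be as in §2. There is $c>0$, depending only on $m$, such that the following hold for all $\epsilon>0$ and $\sigma\ge0$.*

*(a) A convex network with $\|g-\sigma q-F\|_\infty\le\epsilon$ has size at least $c(\epsilon+\sigma)^{-m/128}$.*

*(b) If $m>128$, a generalized convex network with this property has size at least $c(\epsilon+\sigma)^{-(m-128)/640}$.*

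*(c) If $\sigma\ge1$, a convex network with $\|g-\sigma q-\sqrt F\|_\infty\le\epsilon$ has size at least $c(\sigma\epsilon)^{-m/256}$.*

Since $m$ is of order $\sqrt d$, part (a) shows that Theorem 2 must contain a power of $1/\delta$ whose exponent grows with $d$. The function $\sqrt F$ is Lipschitz and convex, and is as easy to evaluate as $F$. By part (c), size $\epsilon^{-o(1)}$ for this function requires $\sigma\ge\epsilon^{-1+o(1)}$. So the power of $\epsilon$ in Theorem 1 is optimal.

Polyhedral approximations of the semidefinite cone are known to be exponentially large as the dimension grows [Braun et al., 2015; Fawzi, 2021]. Here the dimension is fixed and $\epsilon\to0$. Our proof uses nonnegative factorizations [Yannakakis, 1991], which Hertrich & Loho [2024] linked to convex networks through extended formulations. It also uses the information-theoretic direct sum method [Bar-Yossef et al., 2004; Barak et al., 2010; Braverman & Moitra, 2013]. The dependence on $\epsilon$ comes from a block of constant dimension and small discrepancy, in the spirit of Hatami et al. [2020].

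### 6.2 Minimization of the estimate

The epigraph of a convex network of size $N$ is the projection of a polyhedron with $O(N)$ inequalities [Amos et al., 2017; Hertrich & Loho, 2024]. A proximal step for $\hat f$, with step size below $1/(2\hat\sigma)$, is therefore a convex quadratic program of that size.

Moreover, $0\le\sum_ix_i-q(x)\le d/4$ on $\mathbb X$. So the linear program that minimizes $\hat g-\hat\sigma\sum_ix_i$ finds the global minimum of $\hat f$ to within $d\hat\sigma/4$. For a convex target, this gap vanishes by Theorem 3.

## 7 Conclusions

Convex networks with one subtracted quadratic approximate every Lipschitz function that has small circuits, with quasi-polynomial overhead. For smooth targets in fixed dimension, any positive excess over the true modulus suffices, and zero excess does not.

We do not know whether the overhead can be made polynomial, or whether the right exponent of $1/\delta$ is of order $\sqrt d$ or $d$. Theorem 4 concerns the uniform norm and is not a lower bound on $L^2$ risk. Finally, unlike the max-affine problem, (2) is not a convex program.

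## A Waves

A *plateau wave* with period $P$, center $c$ and half-width $w\in(0,P/2]$ is the function
$$t\mapsto-\operatorname{dist}(t,\;c+P\mathbb Z+[-w,w])^2 .$$
The next lemma also defines *ramp waves*. Its case $\omega=0$ is due to Hundrieser et al. [2026]; compare Ben-Tal & Nemirovski [2001].

**Lemma 5.** *For every $P>0$, every $c$ and either sign, there is a function $\rho$, called a ramp wave, with $|\rho|\le P^2/2$ and*
$$\rho(t)=\pm P(t-y)/4\quad\text{whenever }y\in c+P\mathbb Z\text{ and }|t-y|\le P/8 .$$
*Let $b\ge1$, and let $\omega$ be zero, or a plateau or ramp wave with period in $[2^{-b},2^b]$. Then $\omega(t)+t^2$ is approximated within $2^{-b}$ on $[0,1]$ by a convex network of size $O(b)$ with weights $2^{O(b)}$.*

*Proof.* Given functions $A_0,B_0$ and $w>0$, iterate
$$A_{i+1}=\max\{A_i,B_i\},\qquad B_{i+1}=\tfrac12(A_i+B_i)+w^2/4^{i+1}. \tag{3}$$
We have $0\le A_{i+2}-A_{i+1}\le w^2/4^{i+1}$. So the limit $A_\infty$ exists, and $0\le A_\infty-A_{i+1}\le w^2/(3\cdot4^i)$. Adding one function to both $A_0$ and $B_0$ adds it to all iterates.

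Let $E_i$ be the $2^i+1$ equally spaced points of $[-w,w]$. Suppose that, at some $t$, we have $A_0=a-(|z|-w)^2$ and $B_0=a-z^2$ for some reals $a,z$. Then, at that $t$,
$$A_i=a-\operatorname{dist}(z,E_i)^2,\qquad B_i=a-\operatorname{dist}(z,E_{i+1}\setminus E_i)^2. \tag{4}$$
For the induction step, choose the two nearest points $e,e'$ adjacent in $E_{i+1}$. Their midpoint $e''$ is a nearest point to $z$ in $E_{i+2}\setminus E_{i+1}$, and
$$\tfrac12(z-e)^2+\tfrac12(z-e')^2=(z-e'')^2+w^2/4^{i+1}.$$

We may assume $0\le c<P$. First take $a=t^2$, $z=t-c$ and $w=2^lP\ge1+P$, with $l=O(b)$. Then $B_0$ is affine and $A_0$ is a maximum of two affine functions. On $[0,1]$, (4) gives $A_\infty=t^2$ and $A_{l+1}=t^2-\operatorname{dist}(t,c+P\mathbb Z)^2$. Hence, for every $s$, the function
$$\psi_s(t)=-\operatorname{dist}(t,c+s+P\mathbb Z)^2$$
becomes a convex network of size $O(b)$ once $t^2$ is added.

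Now restart (3) from $A_0=\max\{\psi_w+\kappa w,\ \psi_{-w}-\kappa w\}$ and $B_0=\psi_0$. Write $t=y+t'$ with $y\in c+P\mathbb Z$ and $|t'|\le P/2$. For $\kappa=0$ and $w\le P/2$, (4) applies with $a=0$ and $z=t'$, so $A_\infty$ is the plateau wave.

For $w=P/4$ and $\kappa=\pm P/4$, put $\rho=A_\infty-\kappa^2/4$. If $|t'|\le P/8$, then (4) applies with $a=\kappa t'+\kappa^2/4$ and $z=t'+\kappa/2\in[-w,w]$. This gives $\rho=\kappa t'$. At every point, $-P^2/4\le A_\infty\le P^2/16+P^2/48$, so $|\rho|\le P^2/2$. In each case, $O(b)$ steps give the required accuracy. ∎

A *wave network* is a convex network that may also use gates $\omega(x_i)$, with $\omega$ a wave. We define the *load* $\ell$ of a gate recursively. Affine gates have load $0$, waves have load $1$, and
$$\ell(\alpha u+\beta v)=\alpha\ell(u)+\beta\ell(v),\qquad \ell(\max\{u,v\})=\max\{\ell(u),\ell(v)\}.$$

**Lemma 6.** *Let $u$ be a wave network of size $N$, with output load at most $\sigma$ and periods in $[2^{-b},2^b]$. There is a convex network $g$ of size $O(bN+bd^2)$ with $\|g-\sigma q-u\|_\infty\le d\sigma2^{-b}$.*

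*Proof.* Lemma 5 approximates each $x_i^2$ within $2^{-b}$. Let $\tilde q$ be the sum of these approximations. For each gate $v$ we build a convex network within $\ell(v)d2^{-b}$ of $v+\ell(v)q$.

For a wave, use Lemma 5 and add the approximate squares of the other coordinates. Affine gates and nonnegative sums are copied. At a maximum, first add the appropriate multiple of $\tilde q$ to the argument with the smaller load. Finally, add $(\sigma-\ell(u))\tilde q$ to the output. ∎

The depth grows by a constant factor plus $O(b+d)$. The new weights are bounded by $2^{O(b)}$, by $\sigma$, or by the loads of the gates.

## B Verifying a Circuit

A *grid digit* is the $l$-th binary digit of $\lfloor(x_i-c)/H\rfloor$, for some coordinate $i$, offset $c\le0$, spacing $H>0$ and $l\ge0$. Its period is $2^{l+1}H$. A point $x$ is *$\mu$-clear* of this digit if $\operatorname{dist}(x_i,c+H\mathbb Z)\ge\mu$.

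**Lemma 7.** *Let $z_1,\dots,z_m$ be grid digits with spacings at least $4\mu$. Suppose that an $(S,T)$-circuit computes $\beta(x)\in\{0,1\}$ from them. Then there is a wave network $\Phi$ of size $T\operatorname{qp}(S)$, depth $S^{O(1)}$ and load at most $2m/\mu^2$ such that $0\le\Phi\le\beta$ on $\mathbb X$, and $\Phi(x)=\beta(x)$ whenever $x$ is $\mu$-clear of all the digits. Its waves have the periods of the digits.*

*Proof. Reading the input.* For $a\in\{0,1\}$, the condition $z_l=a$ describes a periodic union of intervals in one coordinate. Shrink each interval by $\mu$ at both ends, and let $\lambda_{l,a}$ be the corresponding plateau wave divided by $\mu^2$. Then $\lambda_{l,a}\le0$ everywhere, and $\lambda_{l,a}\le-1$ if $z_l\ne a$. At clear points with $z_l=a$, we have $\lambda_{l,a}=0$.

Let $\mathbb F$ be a finite field with $6S^2\le|\mathbb F|\le12S^2$. For a linear equation $E$ in $m$ unknowns over $\mathbb F$, put
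$$R_E=\max\Big\{0,\ 1+\max_{a\in\{0,1\}^m\text{ solving }E}\ \sum_l\lambda_{l,a_l}\Big\},$$
with $R_E=0$ if there is no solution. Dynamic programming over the partial sums of $E$ computes $R_E$ with $O(m|\mathbb F|)$ gates and load at most $m/\mu^2$. We have $0\le R_E\le1$. If $z(x)$ violates $E$, then $R_E(x)=0$. If $z(x)$ solves $E$ and $x$ is clear, then $R_E(x)=1$.

*The game.* We may number the nodes $1,\dots,S$ in topological order, with the inputs first and the output last. Let $w_l$ be the value of node $l$ on input $z(x)$. Label the nodes by distinct points of $\{0,1\}^p$, where $p=\lceil\log_2S\rceil$. Let $\chi_l$ be the multilinear polynomial over $\mathbb F$ that is $1$ at label $l$ and $0$ at the other Boolean points. Put $W_t=\sum_{l\le t}w_l\chi_l$.

A *claim* $(t,r,\kappa,v)$, with $r\in\mathbb F^p$ and $\kappa,v\in\mathbb F$, asserts that $\kappa W_t(r)=v$. The game starts with $t=S$, $r$ the output label and $\kappa=v=1$. This claim asserts that $\beta(x)=1$. While $t>m$, a claim is replaced in two steps.

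1. Let $i_1,\dots,i_s$ be the inputs of gate $t$. The prover names $a\in\{0,1\}^s$, and we let $b$ be the value of the gate on $a$. Chance draws $\xi\in\mathbb F$ uniformly. Put
$$c_l=\kappa\chi_l(r)+\sum_{j:\,i_j=l}\xi^j,\qquad v_0=v-\kappa b\chi_t(r)+\sum_{j=1}^s\xi^ja_j .$$
The new assertion is $\sum_{l<t}c_lw_l=v_0$. Equivalently, $G=(\sum_{l<t}c_l\chi_l)W_{t-1}$ sums to $v_0$ over $\{0,1\}^p$.

2. For $i=1,\dots,p$, the prover names a polynomial $h$ of degree at most two with $h(0)+h(1)=v_{i-1}$. Chance then draws $r_i'\in\mathbb F$ uniformly, and we set $v_i=h(r_i')$. The assertion becomes
$$\sum_{y\in\{0,1\}^{p-i}}G(r'_1,\dots,r'_i,y)=v_i .$$

The last assertion is the claim $(t-1,r',\kappa',v_p)$, with $\kappa'=\sum_{l<t}c_l\chi_l(r')$. When $t=m$, the claim is a linear equation $E$ in $z(x)$, and the prover receives $R_E(x)$.

A prover who names the correct values and the correct partial sums of $G$ keeps true assertions true. Now suppose the current assertion is false. In step 1, the difference between the two sides of the new assertion is
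$$\big[\kappa W_{t-1}(r)+\kappa b\chi_t(r)-v\big]+\sum_j\xi^j(w_{i_j}-a_j).$$
This polynomial in $\xi$ is nonzero: either $a$ is wrong, or $b=w_t$ and the bracket is nonzero. It has at most $S$ roots. In step 2, $h$ differs from the correct polynomial, which also has degree at most two, so they agree at no more than two points. Thus, whatever the prover does, a false initial claim ends in a true equation with probability at most $S(S+2p)/|\mathbb F|\le1/2$.

*The network.* A position records only $t$, $i$, $a$ and $O(p)$ field elements. The graph of positions does not depend on $x$, and it has $T\operatorname{qp}(S)$ vertices and edges. Put a maximum at each move of the prover and an average at each move of chance, using balanced binary trees. This computes the value $V\in[0,1]$ of the game, with load at most $m/\mu^2$.

If $\beta(x)=0$, then $V\le1/2$. If $\beta(x)=1$ and $x$ is clear, then $V=1$. Take $\Phi=\max\{0,2V-1\}$. ∎

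## C Proof of Theorem 1

We use the classical device of diagonally shifted grids. Let $D$ be a power of two with $d<D\le2d$, and let $h_j=2^{-j}$. For $0\le j\le k$ and $0\le s<D$, consider the grid of half-open cubes of side $h_j$, shifted by $-sh_j/D$ in every coordinate.

Call $s$ *good* for $(x,j)$ if every coordinate of $x$ is at distance at least $h_j/(2D)$ from this grid. Each coordinate rules out at most one shift, so a good shift exists.

Let $\phi_{j,s}(x)$ be the circuit's output at the lower corner of the cube containing $x$. Here the corner is clipped to $[0,1-h_j/D]^d$, and the output is rounded to a multiple of $h_k$. Since $\epsilon<2h_k$, we have $|\phi_{j,s}-f|\le4h_j$. Set $\phi_{-1,s}=0$. The increments are then at most $12h_j$ in absolute value, so
$$\phi_{j,s'}-\phi_{j-1,s}=-16h_j+32h_j\sum_{r=1}^{k+5}2^{-r}\beta_r,\qquad\beta_r\in\{0,1\}.$$

Each $\beta_r$ is computed from $O(dk)$ digits of the two grids by an $((S+dk)^{O(1)},T)$-circuit. Replace it by the network of Lemma 7, with $\mu=h_j/(2D)$. We obtain a wave network
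$$I_{j,s,s'}\le\phi_{j,s'}-\phi_{j-1,s},$$
with equality when the shifts involved are good. Its load is $O(d^3k/h_j)$. Put $s_{-1}=0$ and define
$$u=\max_{s_0,\dots,s_k}\ \sum_{j=0}^kI_{j,s_{j-1},s_j}.$$

Each sum is at most $\phi_{k,s_k}$, with equality for a sequence of good shifts. Hence $\|u-f\|_\infty\le4h_k\le4\epsilon$. Dynamic programming computes the maximum with $O(kD^2)$ further gates, and the total load is $O(d^3k/\epsilon)$. Lemma 6, with $b=O(k+\log d)$, converts $u$ with additional error at most $\epsilon$. ∎

## D Proof of Theorem 2

Constants here depend only on $d$. We have $\sigma(f)\le1/2$, so $G=f+\sigma(f)q$ is convex with a 2-Lipschitz gradient. By Lemma 6, it suffices to approximate $G$ within $\epsilon/2$ by a wave network of load at most $\delta$. The network will select a tangent plane through a chain of nested dyadic cubes, while remembering only the last few digits of the current cube.

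*Parameters.* Let $K\ge8$ be the power of two in $[C_0k^2/\delta,\ 2C_0k^2/\delta)$. Let $\Lambda=C_1K$, with $C_1$ a power of two. We fix $C_1$ first and $C_0$ later. Let $J$ be the least integer with $8(d+1)\Lambda4^{-J}\le\epsilon$, and put $h_j=2^{-j}$ and $H_j=Kh_j$. If $c$ is small enough, the given circuit and some fixed-point arithmetic produce values $\hat G$ within $2\cdot4^{-J}$ of $G$.

*Tangent planes.* For a dyadic cube of side $h_j$, $j\le J$, with center $y$, let
$$L_y(x)=\hat G(y)+\sum_i\frac{\hat G(y+h_je_i/4)-\hat G(y)}{h_j/4}\,(x_i-y_i).$$
Its value at $y$ is within $O(h_j^2)$ of $G(y)$, and its slope is within $O(h_j)$ of $\nabla G(y)$. For $C_1$ large, convexity and smoothness give, for $x\in\mathbb X$,
$$L_y(x)\le G(x)+\Lambda h_j^2\quad\text{if }\|x-y\|_\infty\le H_j, \tag{5}$$
$$L_y(x)\ge G(x)-\Lambda h_j^2\quad\text{if $x$ lies in the cube}. \tag{6}$$
If $y'$ is the center of a child cube, then $L_{y'}-L_y$ has value $O(h_j^2)$ at $y$ and slope $O(h_j)$. Thus
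$$L_{y'}-L_y=\Lambda h_j^2\sum_{i=0}^da_i\zeta_i,\qquad|a_i|<1, \tag{7}$$
where $\zeta_0=1$ and $\zeta_i=8(x_i-y_i)/H_j$.

*Increments.* The *color* $\gamma$ of a cube is its vector of integer indices modulo $K$. The color of a child is determined by $\gamma$ and the child's position $e\in\{0,1\}^d$. Say that $x$ is *near* $y$ if $\|x-y\|_\infty\le H_j/8$.

Fix $j<J$, $\gamma$ and $e$. The centers of color $\gamma$ lie on a lattice of spacing $H_j$. Consider the grid of side $H_j$ whose cells are centered on this lattice. If $x$ is near a center $y$ of color $\gamma$, then $O(J)$ digits of this grid determine $y$, and $x$ is $(H_j/4)$-clear of them.

From these digits, an $((S+k)^{O(1)},T)$-circuit computes signs $s_{ir}=\pm1$ such that
$$\Big|a_i-\sum_{r=1}^{2J}s_{ir}2^{-r}\Big|\le4^{-J}.$$
On cells whose center lies outside $\mathbb X$, its output is arbitrary. Let $\Phi^\pm_{ir}$ be the network of Lemma 7 for the indicator of $s_{ir}=\pm1$.

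Let $Z_0^\pm=\pm1$. For $i\ge1$, let $Z_i^\pm$ be $32/H_j^2$ times the ramp wave in $x_i$ on this lattice. Then $|Z_i^\pm|\le16$ everywhere, and $Z_i^\pm=\pm\zeta_i\in[-1,1]$ near $y$. Define
$$I_{j,\gamma,e}=\Lambda h_j^2\sum_{i=0}^d\sum_{r=1}^{2J}2^{-r}\max_\pm\big(Z_i^\pm+2\Phi_{ir}^\pm-2\big).$$
Near $y$, the inner maximum equals $s_{ir}\zeta_i$. By (7),
$$|I_{j,\gamma,e}-(L_{y'}-L_y)|\le(d+1)\Lambda h_j^24^{-J}\quad\text{near }y, \tag{8}$$
$$I_{j,\gamma,e}\le16(d+1)\Lambda h_j^2\quad\text{on }\mathbb X. \tag{9}$$
The load of $I_{j,\gamma,e}$ is $O(\Lambda h_j^2J/H_j^2)=O(J/K)$.

*Penalties.* For $j\le J$, let $\Pi_{j,\gamma}$ be $\theta$ times the sum, over the coordinates, of the plateau waves of half-width $h_j/2$ on the lattice of color $\gamma$. Here
$$\theta=256\cdot30(d+1)\Lambda/K^2=O(1/K).$$
This function is nonpositive, and it vanishes on the cubes of color $\gamma$. If $y$ has color $\gamma$, then
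$$\Pi_{j,\gamma}(x)\le-\theta(H_j/16)^2=-30(d+1)\Lambda h_j^2\quad\text{when }H_j/8<\|x-y\|_\infty\le H_j/2. \tag{10}$$

*The network.* Consider chains of nested dyadic cubes that start from $\mathbb X$, with centers $y_0,\dots,y_J$, colors $\gamma_j$ and child positions $e^{(j)}$. Put
$$u=\max_{\text{chains}}\Big[L_{y_0}+\sum_{j<J}I_{j,\gamma_j,e^{(j)}}+\sum_{j\le J}\Pi_{j,\gamma_j}\Big].$$
Along any chain, the errors in (8) sum to at most $\epsilon/4$. Also $\Lambda h_J^2\le\epsilon/4$.

Fix $x\in\mathbb X$. For a chain of cubes containing $x$, the point $x$ is near every center and all penalties vanish. So (6) and (8) give $u(x)\ge G(x)-\epsilon/2$.

Conversely, take any chain. If $x$ is near every center, then (5) and (8) bound the bracket by $G(x)+\epsilon/2$. Otherwise, let $j\ge1$ be the first level at which $x$ is not near $y_j$. Then
$$\|x-y_j\|_\infty\le H_{j-1}/8+h_j/2\le H_j/2,$$
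so (5) and (10) apply at level $j$. Use (8) for the earlier increments and (9) for the rest. The bracket is at most
$$G(x)+\frac\epsilon4+\Big(1+\frac{64}3(d+1)-30(d+1)\Big)\Lambda h_j^2\le G(x)+\frac\epsilon4 .$$
Therefore $\|u-G\|_\infty\le\epsilon/2$.

*Cost.* Dynamic programming over the pairs $(j,\gamma)$ computes $u$ from at most $J(2K)^d$ increments. The load is $O(J^2/K)$, with a constant independent of $C_0$. Since $J=O(k+\log C_0)$, the load is at most $\delta$ once $C_0$ is large.

The size is $\delta^{-d}T\operatorname{qp}(S+k)$ and the depth is $(S+k)^{O(1)}$. All weights, loads, periods and inverse periods are $2^{O(k)}$. Lemma 6, with $b=O(k)$, completes the proof. ∎

## E Proof of Theorem 3

Let $\epsilon=n^{-1/(2+\tau)}$ and $\delta=1/\log n$. Every bound of the form $\operatorname{qp}(\log^Cn)$ is $o(\Gamma_n)$. So, for large $n$, Theorem 2 gives a pair $(g,\sigma(f)+\delta)\in\mathcal H_n$ with uniform error at most $\epsilon$.

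Let $N=n^{\tau/(2+\tau)}\Gamma_n$. There are $e^{O(N\log N)}$ architectures. Each has $O(N)$ parameters ranging over a compact set, so the minimum in (2) is attained. By induction on depth, changing each parameter by at most $\eta$ changes the function by at most $\eta e^{O(\Gamma_n^2)}$. The class therefore has a uniform $(1/n)$-net whose cardinality has logarithm $O(N\Gamma_n^2)$.

For $h$ in the class, the excess loss $U_h=(h-f)^2(X)-2\xi\,(h-f)(X)$ has mean $R(h)=\|h-f\|^2_{L^2(P)}$. It satisfies $\mathsf E|U_h|^l\le l!\,C^lR(h)$ for $l\ge2$. Apply Bernstein's inequality on the net, and extend to the class on the event $\frac1n\sum_i|\xi_i|\le2$. With probability at least $1-1/n$, the sample means then satisfy, for all $h$,
$$|\bar U_h-R(h)|\le\tfrac12R(h)+C\epsilon^2\Gamma_n^3 .$$

Comparing the minimizer with the pair above gives
$$\tfrac12R(\hat f)+\lambda_n\hat\sigma^2\le\lambda_n\big[(\sigma(f)+\delta)^2+C/\Gamma_n\big].$$
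Since $\sigma(f)\le1/2$ and $\Gamma_n^{-1/2}=o(\delta)$, both bounds follow.

Finally, let $P$ have full support, and let $0\le\sigma<\sigma(f)$. Suppose convex functions converged to $f+\sigma q$ in $L^2(P)$. A subsequence would converge on a dense set, and hence on the open cube, to a convex function [Rockafellar, 1970, Theorem 10.8]. By continuity $f+\sigma q$ would be convex, a contradiction. So $f$ is at a positive $L^2(P)$ distance from the functions of modulus at most $\sigma$. It follows that $\Pr(\hat\sigma\le\sigma)\to0$. ∎

## F Proof of Theorem 4

Let $\mathbb S^3\subset\mathbb R^4$ be the unit sphere, and let $\mu_s$ be the rotation-invariant law on pairs $(u,v)\in\mathbb S^3\times\mathbb S^3$ with $u\cdot v=s$. For a law $\nu$ with bounded density relative to $\mu_0$, put $\mathcal K=\mathrm{KL}(\nu\|\mu_0)$. Let $\mathcal K_u,\mathcal K_v$ be the divergences of its marginals from the uniform law, and define
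$$\mathcal I(\nu)=(\mathcal K-\mathcal K_v)+(\mathcal K-\mathcal K_u).$$
By the chain rule, this is the sum of the conditional divergences of $u$ given $v$ and of $v$ given $u$. In particular, $\mathcal I\ge0$.

**Lemma 8.** *Let $0<t\le1/2$. Let $\alpha(u),\beta(v)\ge0$ be bounded and measurable, with $\int\alpha\beta\,d\mu_0=1$ and $\int\alpha\beta\,d\mu_t\le1/4$. Then $\nu=\alpha\beta\,\mu_0$ satisfies $\mathcal I(\nu)\ge\frac14\log(1/t)-C$.*

*Proof.* Let $M_s$ be the averaging operator of $\mu_s$. By the Funk–Hecke formula, $M_{\cos\theta}$ multiplies spherical harmonics of degree $l$ by
$$\frac{\sin((l+1)\theta)}{(l+1)\sin\theta}.$$
Differentiating in $\theta$ gives $\|M_t-M_0\|_{L^2\to L^2}\le3t$. The multipliers of $M_0$ are at most $1/(l+1)$ in absolute value. So $M_0$ maps $L^2$ boundedly into $H^1(\mathbb S^3)$, and hence into $L^6$ by the Sobolev inequality.

Let $p_1,p_2$ be the marginal densities of $\nu$. The variational formula for relative entropy and Hölder's inequality give
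$$\tfrac12\mathcal K_u+\tfrac56\mathcal K_v\le\mathcal K+\log\langle M_0p_1^{1/2},p_2^{5/6}\rangle\le\mathcal K+C .$$
Adding the symmetric inequality yields $\mathcal K_u+\mathcal K_v\le\frac32\mathcal K+C$. Hence $\mathcal I(\nu)\ge\mathcal K/2-C$.

It remains to bound $\mathcal K$ from below. We have $\mathsf E_\nu\log_+(\alpha\beta)\le\mathcal K+1$. So, with $Q=e^{2\mathcal K+2}$, Markov's inequality gives $\nu(\alpha\beta\le Q)\ge1/2$. For integers $i,j$, let $A_i=\{2^i\le\alpha<2^{i+1}\}$ and $B_j=\{2^j\le\beta<2^{j+1}\}$. Writing $|\cdot|$ for uniform measure, we obtain
$$\frac12-\frac14\le\sum_{2^{i+j}\le Q}\big\langle(M_0-M_t)(\alpha1_{A_i}),\ \beta1_{B_j}\big\rangle\le12t\sum_{2^{i+j}\le Q}2^{i+j}\sqrt{|A_i||B_j|}\le24tQ .$$
The last step is Cauchy–Schwarz for each fixed value of $i+j$. Thus $\mathcal K\ge\frac12\log(1/t)-C$. ∎

**Lemma 9.** *Let $0<t\le1/2$. Let $a_j,b_j\ge0$ be bounded measurable functions on $(\mathbb S^3)^m$ such that, for all $u,v$,*
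$$\Big|\sum_{j=1}^Ra_j(u)b_j(v)-\Big(t-\sum_{i=1}^mu_i\cdot v_i\Big)^2\Big|\le\frac{t^2}{32}.$$
*Then $R\ge c_mt^{-m/16}$.*

*Proof.* Let $\pi_0=\mu_0^{\otimes m}$, and let $\pi_i$ be this product with its $i$-th factor replaced by $\mu_t$. The square equals $t^2$ under $\pi_0$ and $0$ under each $\pi_i$. By averaging over the terms, some term $ab$, with integrals $Z_i=\int ab\,d\pi_i$, satisfies
$$Z_0-\frac8m\sum_{i=1}^mZ_i\ge\frac{23t^2}{32R}. \tag{11}$$
On the support of $\pi_0$ we have $ab\le33t^2/32$. So the law $\nu=ab\,\pi_0/Z_0$ has $\mathrm{KL}(\nu\|\pi_0)\le\log(2R)$.

Let $\nu_{i,w}$ be the conditional law of $(u_i,v_i)$ given $w=(u_{<i},v_{>i})$. Apply the chain rule in the order $v,u_1,\dots,u_m$. Then drop $v_{<i}$ from the $i$-th conditioning. By convexity this only decreases the divergence, because the reference law depends on $v_i$ alone. Do the same in the order $u,v_m,\dots,v_1$, dropping $u_{>i}$. Adding the two bounds gives
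$$2\log(2R)\ge\sum_{i=1}^m\mathsf E_\nu\,\mathcal I(\nu_{i,w}). \tag{12}$$

Under both $\pi_0$ and $\pi_i$, the variables $u_{>i}$ and $v_{<i}$ are independent given $(w,u_i,v_i)$. Their conditional laws depend only on $w$ and are the same under the two measures. So the conditional mean of $ab$ is a product $\alpha_w(u_i)\beta_w(v_i)$, and $\nu_{i,w}$ is proportional to $\alpha_w\beta_w\mu_0$. Moreover,
$$\mathsf E_\nu\,\frac{\int\alpha_w\beta_w\,d\mu_t}{\int\alpha_w\beta_w\,d\mu_0}\le\frac{Z_i}{Z_0}.$$

For a uniformly random $i$, (11) and Markov's inequality show that the ratio on the left is at most $1/4$ with probability at least $1/2$. Lemma 8 and (12) now give
$$2\log(2R)\ge\frac m2\Big(\frac14\log\frac1t-C\Big).\qquad\blacksquare$$

*Proof of (a) and (b).* Constants depend on $m$. Since $0\le q\le d$, we may replace $\epsilon$ by $\epsilon+d\sigma$ and take $\sigma=0$. We may also assume that $\epsilon$ is small. We use matrix coordinates with the Frobenius inner product, in which $\nabla F(X)=2X_+$ is 2-Lipschitz. Let $g$ have $N$ gates.

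For each gate function $\phi$, choose a Borel subgradient selection $\phi'$. At a maximum, select one of the two arguments. The chain rule gives a subgradient $g'(Y)$ of $g$. Put
$$D_g(X,Y)=g(X)-g(Y)-\langle g'(Y),X-Y\rangle .$$
The divergence of a gate $\phi(z_1,z_2)$ equals
$$\Delta(X,Y)=\phi(z(X))-\phi(z(Y))-\phi'(z(Y))\cdot\big(z(X)-z(Y)\big)\ge0$$
plus $\sum_{i=1,2}\phi_i'(z(Y))D_{z_i}$. Affine gates have zero divergence, and the other coefficients in this sum are nonnegative. By induction,
$$D_g(X,Y)=\sum_{\text{gates }l}\kappa_l(Y)\Delta_l(X,Y), \tag{13}$$
with bounded $\kappa_l\ge0$.

For $u,v\in(\mathbb S^3)^m$, define the unit vectors
$$\bar u=\frac{(u,1)}{\sqrt{m+1}},\qquad\bar v=\frac{(v,-t)}{\sqrt{m+t^2}} .$$
Take $X=-\bar u\bar u^\top$ and $Y=s\,\bar v\bar v^\top$, with $s=\epsilon^{1/4}$. Direct computation gives $D_F(X,Y)=2s(\bar u\cdot\bar v)^2+s^2$.

For every unit direction $E$, the point $Y+\sqrt\epsilon E$ lies in the domain, and
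$$\sqrt\epsilon\,\langle g'(Y),E\rangle\le g(Y+\sqrt\epsilon E)-g(Y)\le\sqrt\epsilon\,\langle\nabla F(Y),E\rangle+3\epsilon .$$
So $\|g'(Y)-\nabla F(Y)\|_F\le3\sqrt\epsilon$. Hence, uniformly for $t\le1/2$,
$$\frac{(m+1)(m+t^2)}{2s}\,D_g(X,Y)=\Big(t-\sum_iu_i\cdot v_i\Big)^2+O(\epsilon^{1/4}). \tag{14}$$
Choose $t=C\epsilon^{1/8}$, so that the error is at most $t^2/64$.

In a convex network, only maximum gates contribute to (13). For such a gate,
$$\Delta=\sum_{i=1,2}\big(\max\{z_1,z_2\}-z_i\big)(X)\;1\{i\text{ is selected at }Y\}.$$
So Lemma 9 applies with $R\le2N$, which proves (a).

In a generalized network, scale each term of (13) as in (14). Each term then lies between $0$ and a constant. As $X$ varies, it ranges over a space of functions of $Y$ of dimension at most four, since it is affine in $(\phi(z(X)),z_1(X),z_2(X))$.

Choose a uniform $t^2/(64N)$-net among these nonnegative functions, with $O((N/t^2)^4)$ members. Replace each function by the first member within that distance. The term becomes a sum of products of an indicator of $X$ and a nonnegative function of $Y$. The total added error is at most $t^2/64$, so Lemma 9 applies with $R=O(N^5t^{-8})$. This proves (b).

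*Proof of (c).* We may assume that $\eta=\sqrt{\sigma\epsilon}$ is small. The function $\sqrt F$ is positively homogeneous about the center $x_*$ of the cube, and $q(x)-\|x-x_*\|^2$ is affine. Subtract $\sigma$ times this affine function from $g$. Evaluate the result at $x_*+\rho(x-x_*)$, where $\rho=\sqrt{\epsilon/\sigma}$, and divide by $\rho$. This gives a convex network $g_1$ with
$$\|g_1-\sqrt F\|_\infty\le\epsilon/\rho+d\sigma\rho=O(\eta).$$

Let the constant $B$ bound $|g_1|$. Run (3) with $a=t^2$, $z=t-B/2$ and $w=B/2$. By (4), it approximates $t_+^2$ on $[-B,B]$ within $\eta$, using $O(\log(1/\eta))$ gates. Its affine gates have nonnegative slopes, so its composition with $g_1$ is again a convex network. This network is within $O(\eta)$ of $F$. Part (a) gives
$$N+O(\log(1/\eta))\ge c\,\eta^{-m/128},$$
and (c) follows. ∎
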